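\documentclass[review]{elsarticle}
\usepackage{amssymb,amsmath,amsthm}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb R}

\begin{document}

\begin{frontmatter}

\title{Sharp hysteresis thresholds and exponential multistability in the delayed FitzHugh-Nagumo neuron near the singular Hopf limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A normal form at a Hopf point can indicate that a neuron with delayed feedback is hysteretic, but it need not show where the hysteresis ends. We determine both ends of the hysteresis region, to leading order, for the FitzHugh-Nagumo neuron with delayed inhibition of strength $|\mu|=O(\sqrt\rho)$. The timescale ratio $\rho$ is small, the resting potential is $-1-\kappa\sqrt\rho$ with $\kappa>0$ fixed, and the delay satisfies $\tau\ge\rho^{-5/3}$. The resting state loses stability at $|\mu|\sim2\kappa\sqrt\rho$, but stable periodic spiking persists down to $|\mu|\sim m_*\rho$, where $3m_*$ is the gap between two separatrices of a planar quadratic system. Below this threshold every solution tends to rest, whatever the delay. For $\kappa<1$ and $|\mu|/\rho$ bounded and above a second threshold, the number of stable periodic orbits coexisting with the stable resting state grows at least exponentially with the delay. The proofs use a Floquet analysis that is uniform in the number of spikes in the delay line.
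\end{abstract}

\end{frontmatter}

\section{Introduction}

A neuron that receives its own output after a delay may either rest or fire repetitively under identical conditions. Which of the two occurs depends on its past, and delayed loops have therefore been proposed as memory elements \cite{Foss}. Morris \cite{Morris} characterized hysteresis by multistability together with a separation between the timescales of the state and the input. Chen and Campbell \cite{CC} extended this view from equilibrium points to general attractors. In that spirit we use the following term.

\textbf{Definition.} \emph{The hysteresis region of a neuron model is the set of parameter values at which the resting state is asymptotically stable and coexists with another attractor.}

Chen and Campbell studied this region for Plant's delayed FitzHugh-Nagumo (FHN) model \cite{Plant}, whose Hopf bifurcations had been examined in \cite{Plant,CS}. One end is a Hopf point, found by linearization. At the other end a large oscillation disappears. Their fifth-order normal form predicts that such an oscillation exists, but it departs from the true branch away from the Hopf point, and they located the second end by numerical continuation. Three questions remain. Where does the region end? Is there a stable oscillation throughout it? How many stable states does it contain?

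Related questions have been studied numerically and in reduced models. Pulses of the delayed FHN equations were computed in \cite{YRSW,SBS}, and \cite{YRSW} describes the spectrum of a given pulse for large delay. Canards and complex oscillations in a delayed FHN model are treated in \cite{KT}. The limits of self-sustained pulsing were found by continuation for a laser model \cite{RKB}, and explicitly for a theta neuron with Dirac feedback \cite{LK}. Reappearance of periodic solutions produces a number of orbits proportional to the delay \cite{YP}. Exponential growth was found for a phase oscillator with pulsatile feedback \cite{Klinshov}. For the smooth FHN equations we know of no earlier proof of a sharp global threshold or of exponential multistability.

We address the three questions when recovery is slow, the resting state is near the knee of the voltage nullcline, and the feedback is inhibitory with a long delay. The second restriction is natural: for slow recovery it is forced by the stable-focus condition of \cite{CC}. The mechanism is post-inhibitory rebound. A spike ends with a drop in voltage of size $3$. One delay later this drop releases the neuron from inhibition, and a new spike follows if the release carries the state across a separatrix. The lower end of the region thus depends on the global shape of a spike.

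Several ingredients come from earlier work. The scaling at the knee is that of the singular Hopf bifurcation \cite{BE,KS}. The equation with an advanced argument and its Floquet problem appear in \cite{YRSW}, and we use reappearance as in \cite{YP}. Counting arrangements of unequal interspike intervals is an idea of \cite{Klinshov}. The role of oscillatory recovery in multiple pulses is known from nerve axon equations \cite{EFF}.

Sec.~\ref{sec:main} introduces the model and states the results. Sec.~\ref{sec:rest} treats the resting state. In Sec.~\ref{sec:trains} we construct spike trains and prove their stability, and Sec.~\ref{sec:end} concludes. The estimates along a single spike are proved in the appendices.

\section{Hysteresis of the time-delayed FitzHugh-Nagumo neuron}\label{sec:main}

\subsection{The model and its scaling}

The model of \cite{Plant,CC} is
\begin{equation}\label{FHN}
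\begin{split}
\dot v&=v-\tfrac13v^3-w+\mu\big(v(t-\tau)-v_0\big),\\
\dot w&=\rho(v+a-bw).
\end{split}
\end{equation}
The feedback is inhibitory for $\mu<0$. Fix $0<b<1$ and $\kappa>0$, and set
\begin{equation}\label{par}
\eps=\sqrt\rho,\quad v_0=-1-\kappa\eps,\quad w_0=v_0-\tfrac13v_0^3,\quad a=bw_0-v_0.
\end{equation}
We call $(v_0,w_0)$ the resting state. For $\kappa<1$ and small $\rho$, the focus condition $1-b\rho<v_0^2<1+b\rho+2\sqrt\rho$ of \cite{CC} holds.

Put $\mu=-m\eps^2$, $s=\eps t$, $\hat\tau=\eps\tau$, $v=-1+\eps x$ and $w=-\frac23+\eps^2(y-m\kappa\eps)$. We also use the unscaled variables $u=\eps x$ and $W=\eps^2y$. Then
\begin{equation}\label{scaled}
x'=f_\eps(x)-y+I(s),\qquad y'=x+\kappa_\eps-\eps by,
\end{equation}
with input $I(s)=-mu(s-\hat\tau)$. Here
\[
f(u)=u^2-\tfrac13u^3,\qquad f_\eps(x)=x^2-\tfrac13\eps x^3=\eps^{-2}f(u),
\]
and $\kappa_\eps=\kappa+\eps b(f_\eps(-\kappa)+m\kappa\eps)$. Throughout, $m\eps$ is bounded, so $\kappa_\eps=\kappa+O(\eps)$. We write $P=x'$ and $Q=y'$. The letters $c,C$ denote positive constants independent of $\eps$, $m$ and $\tau$, and $A\asymp B$ means $cB\le A\le CB$.

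The first lemma describes the descent along the left branch of the nullcline, for an arbitrary input. It includes the case $\eps=0$.

\begin{lemma}\label{descent}
Let $u$ range over a bounded set and let $Y_0$ be large. In the zone
\[
\mathcal D=\{y\ge Y_0,\ x<0,\ y/8\le f_\eps(x)\le8y\}
\]
we have $-x\asymp-Q\asymp-f_\eps'(x)\asymp\sqrt y$. A solution of \eqref{scaled} cannot leave $\mathcal D$ while $y>Y_0$ and $|I|\le y/4$. For any constant $I_0$, the quantity $\Delta=f_\eps(x)-y+I_0$ satisfies, on a descent in $\mathcal D$ from level $y_1$ to level $y$,
\begin{equation}\label{relax}
|\Delta(y)|\le|\Delta(y_1)|e^{-c(y_1-y)}+\sup|I-I_0|+C.
\end{equation}
The constants remain valid if $Y_0$ is increased.
\end{lemma}

\begin{proof}
The comparisons follow from $f_\eps(x)\asymp x^2$, $f'_\eps(x)=x(2-u)$ and $\eps y\le C|x|$. If $|I|\le y/4$, then $P\le-y/2$ on $f_\eps=y/8$ and $P\ge6y$ on $f_\eps=8y$, so the flow points inward. Finally, $d\Delta/dy=(f_\eps'/Q)(\Delta+I-I_0)-1$ with $f_\eps'/Q\asymp1$.
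\end{proof}

\subsection{Classification of responses near the knee}

For $\eps=0$ and constant $I$, replacing $y-I$ by $y$ in \eqref{scaled} gives
\begin{equation}\label{planar}
x'=x^2-y,\qquad y'=x+\kappa .
\end{equation}
The equilibrium $(-\kappa,\kappa^2)$ is a sink with eigenvalues $-\kappa\pm\sqrt{\kappa^2-1}$.

\begin{lemma}\label{portrait}
\begin{enumerate}
\item[(i)] There is exactly one orbit $\Gamma=\{(x_a(\sigma),y_a(\sigma)):\sigma\in\R\}$ of \eqref{planar} on which $x\to-\infty$ and $x^2-y$ stays bounded as the time $\sigma\to-\infty$.
\item[(ii)] There is an orbit $y=y_r(x)$, $x\in\R$, with $x^2-y_r(x)\to\frac12$ as $x\to\infty$ and $x^2-y_r(x)\to\infty$ as $x\to-\infty$. The orbits above it, which include $\Gamma$, tend to the sink. The orbits below it reach $x=+\infty$ in a finite time $\mathcal T$, with $y=O(\ln x)$.
\item[(iii)] $\mathcal T$ is a $C^1$ function of the initial point and tends to infinity at the graph of $y_r$. The time needed to reach $x=X$ tends to $\mathcal T$ locally in $C^1$ as $X\to\infty$.
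\item[(iv)] The sink is the only orbit that is bounded in backward time.
\end{enumerate}
\end{lemma}

\begin{proof}
By Lemma~\ref{descent}, the orbits starting at $(-\sqrt n,n)$ satisfy $|x^2-y|\le C$ in $\mathcal D$. A subsequence converges to an orbit with the backward behaviour in (i). Between two such orbits, $\partial_x[(x^2-y)/(x+\kappa)]\ge1$ for large $y$. Their difference as graphs $x(y)$ would grow exponentially, so they coincide.

With $q=x^2-y-\frac12$, system \eqref{planar} reads $x'=q+\frac12$, $q'=2xq-\kappa$. The half-plane $q<0$ is forward invariant. On it put $-2q=e^\vartheta$. The proper function $(x+\kappa)^2+\frac12(e^\vartheta-1-\vartheta)$ has derivative $\kappa(e^\vartheta-1)(e^{-\vartheta}-1)\le0$. By LaSalle's principle the half-plane lies in the basin of the sink. It contains $\Gamma$, on which
\begin{equation}\label{qa}
q(\sigma)=-\kappa\int_{-\infty}^\sigma\exp\Big(2\int_s^\sigma x_a\Big)ds .
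\end{equation}

In $q\ge0$ the orbits are graphs solving
\begin{equation}\label{graph}
\frac{dq}{dx}=\frac{2xq-\kappa}{q+1/2}.
\end{equation}
The solution with $q(n)=0$ stays in $0<q<\kappa/(2x)$ for $0<x<n$. Letting $n\to\infty$ gives a positive decreasing solution $q_r$. By \eqref{graph} it extends to $\R$ and tends to infinity as $x\to-\infty$. This defines $y_r$. For any other solution,
\[
\frac{d(q-q_r)}{dx}=\frac{(x+\kappa)(q-q_r)}{(q+\frac12)(q_r+\frac12)}.
\]
Hence a solution with $q<q_r$ enters $q<0$, and one with $q>q_r$ eventually satisfies $q\ge cx^2$. This proves (ii).

For large $x$ use $dy/dx=(x+\kappa)/(x^2-y)$ and $ds/dx=1/(x^2-y)$. The $y$-derivatives of the right-hand sides are $O(x^{-3})$ and $O(x^{-4})$, which gives the $C^1$ statements in (iii). The orbit $y=y_r(x)$ exists for all positive times, so $\mathcal T\to\infty$ there by continuous dependence. Finally, a compact $\alpha$-limit set contains the sink by (ii), which proves (iv).
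\end{proof}

A sudden increase of $I$ lowers $y$ in \eqref{planar} by the same amount. We call this a kick. The kick needed to reach the separatrix from the point $\sigma$ of $\Gamma$ is $g(\sigma)=y_a(\sigma)-y_r(x_a(\sigma))$. Define
\begin{equation}\label{mstar}
m_*=\frac13\inf_{\sigma\in\R}g(\sigma),\qquad m_\infty=\frac13\big(\kappa^2-y_r(-\kappa)\big).
\end{equation}
These numbers depend only on $\kappa$. Since $g>0$, $g(-\infty)=\infty$ and $g(+\infty)=3m_\infty>0$, we have $0<m_*\le m_\infty$. For $m_0>m_*$ the \emph{latency}
\begin{equation}\label{latency}
F(\sigma)=\mathcal T\big(x_a(\sigma),y_a(\sigma)-3m_0\big)
\end{equation}
is defined on the nonempty open set $\{g<3m_0\}$.

\begin{lemma}\label{lat}
\begin{enumerate}
\item[(i)] If $m_0>m_*$, there is an interval on which $-1<F'<0$.
\item[(ii)] If $\kappa<1$ and $m_0>m_\infty$, then $F_\infty=F(+\infty)$ exists, and there are infinitely many $\sigma$ with $F(\sigma)=F_\infty$ and $-1<F'(\sigma)<0$.
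\item[(iii)] $m_*/\kappa\to\sqrt{2\pi}/3$ as $\kappa\to0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Take a component of $\{g<3m_0\}$. Its left end is finite and $F\to\infty$ there, so $F'$ takes values below $-1$. Either its right end is finite and $F\to\infty$ there too, or it is infinite and $F>0$. In both cases $F'$ takes values above $-\frac12$.

(ii) Let $A_0$ be the Jacobian at the sink. The displacement of $\Gamma$ from the sink is $e^{A_0\sigma}\mathbf c+O(e^{-2\kappa\sigma})$ with $\mathbf c\ne0$, and this expansion can be differentiated. Also $\nabla\mathcal T\ne0$, because $\mathcal T$ has derivative $-1$ along orbits. Hence $e^{\kappa\sigma}(F-F_\infty)$ differs from a nonzero sinusoid by a function tending to zero with its derivative. Its downward zero crossings at large $\sigma$ are as required.

(iii) We have $q_r\le\kappa/(2x)$ for $x>0$. By \eqref{qa}, the first arc of $\Gamma$ is a graph $q_a(x)$ with $|q_a|\le\kappa/(2|x|)$ for $x\le-1$. Dividing \eqref{graph} by $\kappa$ therefore gives, locally uniformly,
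\[
\frac{q_r}\kappa\to2e^{2x^2}\int_x^\infty e^{-2t^2}dt,\qquad
-\frac{q_a}\kappa\to2e^{2x^2}\int_{-\infty}^xe^{-2t^2}dt .
\]
The sum of the limits is $\sqrt{2\pi}\,e^{2x^2}$. All of $\Gamma$ lies in the forward invariant region $q\le q_a(\min\{x,1\})$. Thus $g\ge q_r-q_a$ for $|x|\le1$, with equality on the first arc. For $|x|\ge1$ we have $g\ge\min\{q_r(-1),|q_a(1)|\}>\sqrt{2\pi}\,\kappa$ when $\kappa$ is small.
\end{proof}

\subsection{Coexistence of the equilibrium point and a limit cycle}

We call a periodic orbit \emph{stable} if $1$ is an algebraically simple Floquet multiplier and all other multipliers lie inside the unit circle. Such an orbit is exponentially orbitally stable \cite[Ch.~10]{HVL}. We call it \emph{spiking} if $v$ takes both values $\pm\frac32$.

\begin{theorem}\label{thm1}
Fix $0<b<1$ and $\kappa,\delta,M>0$. For all sufficiently small $\rho$, system \eqref{FHN}--\eqref{par} has the following properties.
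\begin{enumerate}
\item[(a)] If $|\mu|\le(m_*-\delta)\rho$, the resting state is globally asymptotically stable for every $\tau\ge0$.
\item[(b)] If $(m_*+\delta)\rho\le-\mu\le M\sqrt\rho$, there is a stable spiking periodic orbit for every $\tau\ge\rho^{-5/3}$.
\item[(c)] The resting state is exponentially stable for every $\tau\ge0$ if $|\mu|\le2\kappa\sqrt\rho$. It is unstable if $(2\kappa+\delta)\sqrt\rho\le|\mu|\le M\sqrt\rho$ and $\tau\ge\rho^{-5/3}$.
\end{enumerate}
\end{theorem}

Take $M>2\kappa$ and $\tau\ge\rho^{-5/3}$. Within $-M\sqrt\rho\le\mu\le0$, the hysteresis region is then
\[
-2\kappa\sqrt\rho<\mu<-m_*\rho,
\]
up to a relative error $o(1)$ at each end as $\rho\to0$. The ratio of the two ends is unbounded. An expansion valid only for $|\mu-\mu_c|\ll|\mu_c|$, where $\mu_c$ is the point of instability, cannot reach the second end.

\subsection{Coexistence of limit cycles}

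\begin{theorem}\label{thm2}
Fix $0<b<1$, $0<\kappa<1$, a compact set $\mathcal M\subset(m_\infty,\infty)$ and any $\Lambda>0$. If $\rho$ is sufficiently small, $-\mu/\rho\in\mathcal M$ and $\tau\ge\rho^{-5/3}$, then \eqref{FHN}--\eqref{par} has at least $e^{\Lambda\rho\tau}$ distinct stable spiking periodic orbits, in addition to the stable resting state.
\end{theorem}

These orbits have of order $\rho\tau$ spikes per delay interval. Since $\Lambda$ is arbitrary, the information that can be stored stably per spike is unbounded as $\rho\to0$.

\section{Stability of the resting state}\label{sec:rest}

\subsection{Linear stability: proof of Theorem \ref{thm1}(c)}

The characteristic equation is
\[
\nu+v_0^2-1+\frac{\rho}{\nu+b\rho}=\mu e^{-\nu\tau}.
\]
For $\operatorname{Re}\nu\ge0$ the left side has real part at least $v_0^2-1>2\kappa\eps$. This proves stability. For instability, choose $\Omega$ with $|\Omega-\eps|\le\pi/\tau$ and $\mu e^{-i\Omega\tau}=|\mu|$, and put $\nu=i\Omega+\zeta/\tau$. Since $\eps\tau\to\infty$, the equation becomes $2\kappa+o(1)=(|\mu|/\eps)e^{-\zeta}$, uniformly for bounded $\zeta$. Rouch\'e's theorem gives a root near $\zeta=\ln(|\mu|/(2\kappa\eps))\ge c>0$. \qed

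\subsection{Global stability: proof of Theorem \ref{thm1}(a)}

\emph{Step 1: a priori bounds.} Consider the box $|v|\le B$, $|w|\le2B/b$. For $B\ge B_0(b)$ and $|v(t-\tau)|\le B$, the vector field points strictly inward on its boundary. Thus all solutions are bounded, and every compact invariant set lies in the box with $B=B_0$.

Suppose (a) fails along a sequence $\eps\to0$, with $|m|\le m_*-\delta$ and arbitrary delays. By (c), for each $\eps$ there is an $\omega$-limit set $\mathcal A$ that does not contain the resting state. It consists of solutions defined on $\R$, with $|u|+|W|\le C$ and $|I|\le K$ for a constant $K$. We pass to subsequences freely.

\emph{Step 2: limits of the input.} For any sequence of such solutions, $W'=O(\eps)$. So $W$ converges locally uniformly to a constant $W_*$, and $\eps u'=f(u)-W_*+o(1)$. Remove small neighbourhoods of the roots of $f=W_*$. On the remaining intervals $u$ moves at speed at least $c/\eps$, in the direction of $f-W_*$. If there are three roots, these directions point away from the middle one, so $u$ changes root at most once. The same is clear for fewer roots. Adjacent roots are at most $3$ apart, since the three roots lie in $[-1,0]$, $[0,2]$ and $[2,3]$.

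Apply this to the delayed solutions. After any time translations, $I$ converges in $L^1_{\rm loc}(\R)$ to a step function with at most one jump, of size at most $3(m_*-\delta)$.

\emph{Step 3: limit orbits.} Call a solution of \eqref{scaled} with $\eps=0$ a \emph{kicked orbit} if $I$ is such a step function, $|I|\le K$, and before the jump $(x,y-I)$ is the sink or runs along $\Gamma$. We claim that there is $Y_1>Y_0$ such that
\begin{equation}\label{Y1}
y'<0\ \text{ whenever }y\ge Y_1\text{ on a kicked orbit.}
\end{equation}
Take $Y_0\ge4K$. A kicked orbit that starts on $\Gamma$ descends in $\mathcal D$ to $y=Y_0$ with $|x^2-y|\le K+C$, by Lemma~\ref{descent}. For large $Y_0$, Lemma~\ref{portrait}(ii) shows that $(x,y-I)$ then lies in a fixed compact subset of the basin of the sink. If the jump comes later, or the orbit starts at the sink, the jump acts on a point of a fixed compact subset of $\overline\Gamma$. By \eqref{mstar}, it again leads into a fixed compact subset of the basin. Forward orbits of such sets are uniformly bounded, which proves \eqref{Y1}.

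\emph{Step 4: an upper bound on $y$ suffices.} Suppose $|x|+|y|\le A$ initially and $y\le A$ on a subsequent time interval. We claim that $|x|+|y|\le C(A)$ on that interval, for small $\eps$.

First, $x\ge-X_1$ with $X_1=A+\sqrt{A+K}$, since $x'>0$ below this value. Next, in the region $y\le-K-X_1$ we have $y'\ge-X_1$, and $x'\ge X_1$ for $x\le0$. After one time unit there, $x\ge0$ and $y$ increases. So $y$ is bounded below. Finally, for $x\ge1$ we have $y'\ge x$ and $x'\le C_1x^2$. Then $C_1y-\ln x$ is nondecreasing, which bounds $x$.

\emph{Step 5: a uniform bound.} Choose a solution in $\mathcal A$ for which $y(0)=\bar y$ is the largest value of $y$ on $\mathcal A$. We show that $\limsup_{s\to\infty}(|x|+|y|)\le C$. At $s=0$ we have $x=\eps b\bar y-\kappa_\eps$ and $x'=y''\le0$. This excludes $\bar y<-K$. If $\bar y$ stays bounded, Step 4 applies.

Suppose $\bar y\to\infty$, and note that $\eps\bar y\le C\sqrt{\bar y}$. Since $f(u)\le\frac34u$ for $u\ge0$, we have $f_\eps(x)\le\frac34\bar y$ for $0\le x\le\eps\bar y$. Hence $x'\le-\bar y/10$ until the solution enters $\mathcal D$, as long as $y\ge0.9\bar y$. Entry takes time $O(\bar y^{-1/2})$, during which $y$ changes by $O(1)$. The solution then descends in $\mathcal D$ and reaches $y=Y_0$ at a time $s_1\to\infty$.

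Assume that it later reaches $y=Y_1$, first at time $s_2$. Then $y'(s_2)\ge0$, and by Step 4 the solution is uniformly bounded on $[s_1,s_2]$. Translate $s_2$ to $0$. Since $|y'|\le C\sqrt y$ in $\mathcal D$, the solutions converge locally uniformly on $(-\infty,0]$, with a limit input as in Step 2.

If $s_2-s_1\to\infty$, the limit is bounded, so it is at the sink before the jump by Lemma~\ref{portrait}(iv). Otherwise it lies in $\mathcal D$ for very negative times, with $x^2-y$ bounded by \eqref{relax}, so it is on $\Gamma$ before the jump. In both cases it extends to a kicked orbit violating \eqref{Y1}. Thus $y\le Y_1$ after $s_1$, and Step 4 gives the bound.

\emph{Step 6: conclusion.} By Step 5, $\mathcal A$ contains a solution with $|x|+|y|\le C$ on all of $\R$. For it, $I=O(\eps)$. Every limit of its translates as $\eps\to0$ is a bounded solution of \eqref{planar}, hence the sink. So its supremum distance $d$ from the resting state, in the variables $(x,y)$, tends to zero. Variation of constants with the Hurwitz matrix $A_0$ gives $d\le C(d^2+\eps d)$. Hence $d=0$, contradicting the choice of $\mathcal A$. \qed

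\section{Existence and stability of spike trains}\label{sec:trains}

It suffices to prove Theorems~\ref{thm1}(b) and~\ref{thm2} for all late terms of a sequence of parameters with $\eps\to0$ and $m\eps\le M$, in each of the following two cases. Indeed, any sequence of counterexamples would have a subsequence of one of these types.

\emph{Case I: $m\to m_0\in(m_*,\infty)$.} Put $\lambda=1$ and let $F$ be given by \eqref{latency}. Let $\Sigma$ be a finite union of compact intervals on which $-1<F'<0$. Fix a large level $Y\ge\max\{Y_0,17m_0\}$, and place the origin of $\sigma$ where $y_a-2m_0$ first equals $Y$. For large $Y$ we have $\Sigma\subset(0,\infty)$.

\emph{Case II: $m\to\infty$.} Put
\[
\lambda=m^{1/6},\quad Y=m,\quad F(\sigma)=\pi3^{-1/4}\sigma^{-1/2},\quad\Sigma=[2,3].
\]
Again $-1<F'<0$ on $\Sigma$.

In both cases let $h=\eps^{3/4}$, $S=\eps^{-4/5}$ and $S_0=1+\max_\Sigma(\sigma+F)$. All estimates below are uniform in the admissible data and in the number of spikes.

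\subsection{Construction from single cells}

Let $U$ be the reduced motion on the left branch, given by $f'(U)U'=U-bf(U)$ and $U(0)=-1$. The reduced passage times along the left and right branches are
\[
L_0=\int_{-1}^0\frac{(2-u)\,du}{1-b(u-u^2/3)},\qquad D_0=\int_2^3\frac{(u-2)\,du}{1-b(u-u^2/3)} .
\]
Comparing the denominators with $1$ and $1-u+u^2/3$ gives $D_0<1<L_0\le\frac52$.

A \emph{cell} runs from the end of one spike to the end of the next. Its \emph{admissible data} are numbers $\sigma\in\Sigma$ and $W^\circ$, and functions $\psi\in C[Y,2\eps^{-2}]$ and $\varphi\in C[-S_0,1/\eps]$, such that
\begin{equation}\label{adm}
\begin{gathered}
|W^\circ-\tfrac43|\le m\eps^2+\eps^{5/4},\qquad|\psi|\le4,\qquad|\varphi|\le4,\\
|\psi-2|\le\eps^{1/20}\ \text{on }[Y,2\eps^{-3/2}],\qquad|\varphi-2|\le\eps^{1/20}\ \text{on }[-S_0,-h],\\
|\varphi(s)-U(\eps s)|\le h\ \text{on }[h,1/\eps].
\end{gathered}
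\end{equation}
Start \eqref{scaled} at $u=-\frac12$, $W=W^\circ$, and use the input $I=-m\psi(y)$ until $y=Y$. Label this instant $s=-\sigma/\lambda$. Continue with $I=-m\varphi(s)$ until $u$, having reached $\frac52$, returns to $-\frac12$. Denote the whole time interval by $[-k,r]$. The input rises by about $3m$ at $s=0$. Prescribing the early input as a function of $y$ avoids having to know the duration of the descent in advance.

\begin{lemma}\label{cell}
The cell is well defined and depends continuously on its data. Moreover:
\begin{enumerate}
\item[(i)] $\eps k\to L_0$ and $\eps r\to D_0$. In Case I there are numbers $L_\eps,D_\eps$, independent of the data, with
\[
k=L_\eps+\sigma+o(1),\qquad r=D_\eps+F(\sigma)+o(1).
\]
\item[(ii)] $|u|<4$ and $|W(r)-\frac43|\le m\eps^2+C\eps^{4/3}$. The descent passes $y=2\eps^{-3/2}$ at a time $s\ge-C\eps^{-3/4}$, and
\begin{align*}
|u(-k+s)-U(\eps s)|&\le C\eps&&(h\le s\le1/\eps),\\
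|u(r+s)-2|&\le C\eps^{1/10}&&(-S\le s\le-h).
\end{align*}
\item[(iii)] $u$ crosses the value $1$ downward exactly once, at time $r-O(\eps)$.
\end{enumerate}
\end{lemma}

The proof is in \ref{appA}. Now take $N$ cells $u_j$, indexed by $j\in\mathbb Z/N\mathbb Z$. Let $t_j(y)$ be the time at which the $j$th descent passes level $y$, with $t_j=-k_j$ above its initial level. Define new data by
\begin{equation}\label{map}
\begin{gathered}
W^\circ_{j+1}\leftarrow W_j(r_j),\qquad\psi_j(y)\leftarrow u_j(r_j+t_j(y)),\\
\varphi_j(s)\leftarrow\begin{cases}u_j(r_j+s),&s\le0,\\u_{j+1}(-k_{j+1}+s),&s\ge0.\end{cases}
\end{gathered}
\end{equation}
By Lemma~\ref{cell}, the new data satisfy \eqref{adm} strictly. For fixed $\eps$ they are uniformly Lipschitz. Thus \eqref{map} is a continuous compact map of a closed convex set into itself.

A \emph{train} is a fixed point of \eqref{map} for which all $r_j$ have the same value $r$. Its cells join to a solution of \eqref{scaled} with period $T=\sum_j(k_j+r)$ and input $I(s)=-mu(s+r)$. It is therefore a spiking periodic solution of the delay equation with
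\begin{equation}\label{delay}
\hat\tau=T-r .
\end{equation}

\subsection{Floquet analysis}

On a cell of a train use the norm $\|R\|=\int\omega|R|\,ds$, where
\[
\omega=1\ \text{on }[-S,h],\qquad\omega=\lambda^4\ \text{on }(h,S_0]\cup[r-1,r],
\]
and $\omega=\eps^{1/6}$ on the rest of $[-k,r]$. Consider the forced variational problem
\begin{equation}\label{lin}
\begin{gathered}
\xi'=f_\eps'(x)\xi-\eta-mR(s),\qquad\eta'=\xi-\eps b\eta,\\
(\xi,\eta)=\alpha(P,Q)+(0,\chi_{\rm in})\quad\text{at }s=-k .
\end{gathered}
\end{equation}
Write $(\xi,\eta)=\alpha_{\rm out}(P,Q)+(0,\chi_{\rm out})$ at $s=r$, and set
\begin{align*}
R^-(s)&=\eps(\xi-\alpha_{\rm out}P)(s+r),&&-k\le s\le0,\\
R^+(s)&=\eps(\xi-\alpha P)(s-k),&&0\le s\le r.
\end{align*}
The next lemma, proved in \ref{appB}, says that to leading order a cell transmits only a time shift.

\begin{lemma}\label{lincell}
Let $p=-F'(\sigma)$ and $n=|\alpha|+\eps|\chi_{\rm in}|+\|R\|$. Then
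\begin{gather*}
\alpha_{\rm out}=(p+o(1))\alpha+O(\eps|\chi_{\rm in}|+\|R\|),\\
\eps|\chi_{\rm out}|+\|R^-\|+\|R^+\|=o(1)\,n .
\end{gather*}
\end{lemma}

For large $N$, many multipliers can lie close to the unit circle. Smallness of these errors is therefore not enough by itself. We also use translation invariance and the fact that the equations are real.

\begin{proposition}\label{stable}
For small $\eps$, every train is stable, whatever the number $N$ of its cells.
\end{proposition}

\begin{proof}
Since $T>\hat\tau$, the monodromy operator is compact. Let $1/z$ be a multiplier with $0<|z|\le1$. Its Floquet solution is multiplied by $1/z$ over each period, and by \eqref{delay} its delayed term is $-mz\eps\xi(s+r)$. Let $s_j$ be the end time of cell $j$, for $j\in\mathbb Z$. Define $\theta_j,\chi_j,R_j$ by
\[
(\xi,\eta)(s_j)=\theta_j(P,Q)(s_j)+(0,\chi_j),\qquad R_j(s)=\eps(\xi-\theta_jP)(s_j+s),
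\]
where $-k_j\le s\le r$. The pair $(P,Q)$ solves the variational equation with forcing $-m\eps P(s+r)$. Hence on cell $j$ the difference $(\xi,\eta)-z\theta_j(P,Q)$ solves \eqref{lin} with
\[
\alpha=\alpha_j:=\theta_{j-1}-z\theta_j,\qquad\chi_{\rm in}=\chi_{j-1},\qquad R=zR_j .
\]
Its outputs are
\[
\alpha_{\rm out}=(1-z)\theta_j,\quad\chi_{\rm out}=\chi_j,\quad R^-=R_j|_{s\le0},\quad R^+=R_{j-1}|_{s\ge0}.
\]
Take as unknowns $\theta_j$ and $B_j=(\eps\chi_j,R_j)$ for $1\le j\le N$. The system closes through $\theta_0=z\theta_N$, $\chi_0=z\chi_N$, $z\theta_{N+1}=\theta_1$ and $zR_{N+1}=R_1$. If all unknowns vanish, so does the Floquet solution. The numbers $p_j=-F'(\sigma_j)$ lie in a fixed compact subset of $(0,1)$.

\emph{The range $|z|\le\frac12$.} Lemma~\ref{lincell} gives $\max_j\|B_j\|=o(1)\max_j|\theta_j|$, and then
\[
|\theta_j|\le\big(p_j+\tfrac12(1-p_j)+o(1)\big)\max_i|\theta_i| .
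\]
So all unknowns vanish, and there is no such multiplier.

\emph{The range $\frac12\le|z|\le1$.} For $N\times N$ matrices with scalar or operator entries, put
\[
\|\mathsf E\|_*=\sum_{d\in\mathbb Z/N\mathbb Z}(1+|d|)\max_j\|\mathsf E_{j,j+d}\|,
\]
where $|d|$ is the cyclic distance from $0$. This norm is submultiplicative and dominates the $\ell^2$ operator norm. Call $\mathsf E(z)$ \emph{small} if $\mathsf E(1)$ is real, $\|\mathsf E(z)\|_*=o(1)$ and $\|\mathsf E(z)-\mathsf E(1)\|_*\le o(1)|1-z|$.

Using $\alpha_{N+1}=\alpha_1/z$, Lemma~\ref{lincell} gives $B=\mathsf E_1(z)\alpha+\mathsf E_2(z)B$. These matrices couple only neighbouring indices. Their entries are sums of real $o(1)$ operators multiplied by $1$, $z$ or $1/z$, so they are small. Eliminating $B$ by a Neumann series yields
\[
(1-z)\theta=\mathsf K(z)\alpha,\qquad\mathsf K(z)-\operatorname{diag}(p_j)\ \text{small}.
\]
Let $\mathsf S_z\theta=(z\theta_N,\theta_1,\dots,\theta_{N-1})$. Then $\alpha=(\mathsf S_z-z)\theta$, and so
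\begin{equation}\label{energy}
(\mathsf S_z-1)\theta=(1-z)\mathsf A(z)\theta,\qquad
\mathsf A:=\mathsf K^{-1}-1=\operatorname{diag}\Big(\frac{1-p_j}{p_j}\Big)+\mathsf E,
\end{equation}
with $\mathsf E$ small. In particular $\operatorname{Re}\langle\mathsf A\theta,\theta\rangle\ge c\|\theta\|_2^2$ and $\|(\mathsf S_1-1)\theta\|_2\le C|1-z|\,\|\theta\|_2$. Since $\mathsf E(1)$ is real,
\begin{align*}
|\operatorname{Im}\langle\mathsf E(1)\theta,\theta\rangle|
&=\Big|\sum_{j,d}\mathsf E_{j,j+d}(1)\operatorname{Im}\big((\theta_{j+d}-\theta_j)\bar\theta_j\big)\Big|\\
&\le\|\mathsf E(1)\|_*\,\|(\mathsf S_1-1)\theta\|_2\,\|\theta\|_2,
\end{align*}
where indices are read modulo $N$. Hence $|\operatorname{Im}\langle\mathsf A(z)\theta,\theta\rangle|\le o(1)|1-z|\,\|\theta\|_2^2$. Now $\mathsf S_z$ is a contraction of $\ell^2$, and $\operatorname{Re}(1-z)\ge\frac12|1-z|^2$. Pairing \eqref{energy} with $\theta$ gives
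\[
0\ge\operatorname{Re}\big[(1-z)\langle\mathsf A\theta,\theta\rangle\big]\ge\big(\tfrac c2-o(1)\big)|1-z|^2\|\theta\|_2^2 .
\]
Since $\theta=0$ would imply $B=0$, we must have $z=1$. Then $\alpha=0$ and $B=0$, so the solution is a multiple of $(P,Q)$.

\emph{Algebraic simplicity.} More generally, let $(\xi,\eta)$ solve the variational equation with forcing $-m\eps(\xi-c_1P)(s+r)$, and suppose that it increases by $c_2(P,Q)$ over each period. Then $B_j$ is $N$-periodic and $\theta_{j+N}=\theta_j+c_2$. On cell $j$ subtract $(\theta_j-c_1)(P,Q)$. This gives $\alpha_j=\theta_{j-1}-\theta_j+c_1$ and $\mathsf K(1)\alpha=c_1\mathbf 1$. Summing the $\alpha_j$, we find
\begin{equation}\label{gamma}
c_2=-\gamma c_1,\qquad\gamma=\langle\mathsf A(1)\mathbf 1,\mathbf 1\rangle\asymp N .
\end{equation}
A Jordan chain at the multiplier $1$ would give $c_1=c_2=1$, which is impossible.
\end{proof}

\subsection{Regular trains: proof of Theorem \ref{thm1}(b)}

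Take $\Sigma$ to be one interval, using Lemma~\ref{lat}(i) in Case I. Let $N=1$ and fix $\sigma$ at the midpoint of $\Sigma$. Schauder's theorem gives a fixed point of \eqref{map}. It is a train for some delay $\hat\tau_0\asymp1/\eps$.

We continue this train in the delay. After normalizing the period, the periodic boundary value problem with a phase condition is a $C^1$ equation for $C^1$ profiles. Its derivative in the profile and period is Fredholm of index zero, and is injective by Proposition~\ref{stable}. So the solution and its period $T(\hat\tau)$ depend on $\hat\tau$ in a $C^1$ manner. Trains satisfy \eqref{adm} strictly, and for fixed $\eps$ the one-cell trains form a compact set. The branch therefore continues, and consists of trains, until $\sigma$ reaches an end of $\Sigma$.

The derivative $(\xi,\eta)$ of the solution with respect to $\hat\tau$ has the form leading to \eqref{gamma}, with $c_1=1-T'$ and $c_2=-T'$. Hence
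\[
T'=\frac{\gamma}{1+\gamma}\in[c,1).
\]
Next, $\sigma/\lambda$ is the time from the crossing of $y=Y$ to the instant $s_j-r$. These two times have derivatives $-\eta/Q$ and $-\theta_j+c_1$. So $\lambda^{-1}d\sigma/d\hat\tau$ is the value of $\eta/Q$ at the crossing, computed after subtracting $(\theta_j-c_1)(P,Q)$. The corresponding problem \eqref{lin} has $n\le C|c_1|\le C$. By \eqref{Bdesc} below, $|d\sigma/d\hat\tau|\le C\lambda$. The branch thus exists for $\hat\tau_0\le\hat\tau\le\hat\tau_0+c/\lambda$.

Repeating the cell $N$ times gives a train for the delay $\hat\tau+(N-1)T(\hat\tau)$. It is stable by Proposition~\ref{stable}. For each $N$ these delays fill an interval of length at least $cN/\lambda$, and consecutive left ends differ by $T(\hat\tau_0)\le C/\eps$. The intervals therefore cover $[C\lambda\eps^{-2},\infty)$. Since $\lambda\le C\eps^{-1/6}$, this includes all scaled delays from $\eps^{-7/3}$ on, that is, all $\tau\ge\rho^{-5/3}$. \qed

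\subsection{Irregular trains: proof of Theorem \ref{thm2}}

We are in Case I with $m_0>m_\infty$. Fix an integer $\ell$ with $\ln\ell\ge8\Lambda$. Choose $\ell$ distinct points as in Lemma~\ref{lat}(ii), and let $\Sigma$ be the union of small disjoint intervals $\Sigma_1,\dots,\Sigma_\ell$ around them. Let $J$ be a compact interval centred at $F_\infty$ and interior to every $F(\Sigma_i)$. For $\beta\in J$ put
\[
d_i(\beta)=\beta+(F|_{\Sigma_i})^{-1}(\beta),\qquad\bar d=\frac1\ell\sum_id_i .
\]
Each $d_i$ is strictly decreasing, since $-1<F'<0$. Shrink $J$ so that the sets $d_i(J)$ are disjoint.

Let $\hat\tau\ge\eps^{-7/3}$. Choose a multiple $N$ of $\ell$ with
\begin{equation}\label{chooseN}
\hat\tau/N=L_\eps+D_\eps+\bar d(F_\infty)+o(1).
\end{equation}
This is possible because, for $N\asymp\eps\hat\tau$, changing $N$ by $\ell$ changes $\hat\tau/N$ by $O(\eps^{1/3})$. Note also that $D_\eps/N\to0$.

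Let $(i_1,\dots,i_N)$ be any word in which each of the $\ell$ letters occurs $N/\ell$ times. Add the unknowns $\sigma_j\in\Sigma_{i_j}$ and $\beta\in J$, and extend \eqref{map} by
\[
\sigma_j\leftarrow\Pi_{\Sigma_{i_j}}(\sigma_j+r_j-D_\eps-\beta),\qquad\beta\leftarrow\Pi_J(\beta+\Xi).
\]
Here $\Pi$ denotes the nearest-point projection, and
\[
\Xi=\frac1N\Big(\sum_j(k_j+r_j)-D_\eps-\beta-\hat\tau\Big).
\]
Schauder's theorem gives a fixed point.

By Lemma~\ref{cell}, $r_j-D_\eps-\beta=F(\sigma_j)-\beta+o(1)$. This is positive at the left end of $\Sigma_{i_j}$ and negative at the right end. So at the fixed point $\sigma_j$ is interior and $r_j=D_\eps+\beta$ for all $j$. We have a train, with cell lengths
\begin{equation}\label{lengths}
k_j+r_j=L_\eps+D_\eps+d_{i_j}(\beta)+o(1).
\end{equation}
By \eqref{chooseN} and \eqref{lengths}, $\Xi=\bar d(\beta)-\bar d(F_\infty)+o(1)$. The same sign argument shows that $\beta$ is interior and $\Xi=0$. By \eqref{delay}, the train has exactly the prescribed delay. It is stable by Proposition~\ref{stable}.

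By \eqref{lengths} and Lemma~\ref{cell}(iii), the orbit determines the word up to rotation. The number of distinct orbits is therefore at least
\[
\frac1N\,\frac{N!}{((N/\ell)!)^\ell}\ge\frac{\ell^N}{(N+1)^{\ell+1}}\ge\ell^{N/2}.
\]
Finally $N=(1+o(1))\rho\tau/(L_0+D_0)\ge\rho\tau/4$, which gives the bound $e^{\Lambda\rho\tau}$. The resting state is stable by Theorem~\ref{thm1}(c). \qed

\section{Conclusions}\label{sec:end}

For slow recovery, a resting state near the knee and long inhibitory delay, we have located both ends of the hysteresis region to leading order. One end, of order $\sqrt\rho$, is set by linear resonance. The other, of order $\rho$, is set by the size of the downstroke and by a planar separatrix. When the resting state is a focus, its damped oscillation lets different interspike intervals produce the same latency. These intervals can be arranged in any order, and part of the region then contains exponentially many attractors.

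The results are asymptotic. We give no numerical bound on $\rho$, so they do not cover the example with $\rho=0.5$ in \cite{CC}. We have not identified the bifurcations within the $\delta$-margins of Theorem~\ref{thm1}, or shown that the trains lie on a branch issuing from a Hopf point. Part (a) of that theorem also holds for excitatory feedback, but its sharpness is proved only for inhibition. It would be useful to know how large the basins of the irregular trains are, since this determines how much noise the stored patterns tolerate.

\appendix

\section{Proof of Lemma \ref{cell}}\label{appA}

Let $s_a=-\sigma$ in Case I and $s_a=-h$ in Case II. Let $s_u$ be the first time with $u=\frac52$, and $s_f$ the next time with $u=2$. The estimates below show that the crossings defining the cell exist and are transversal, which gives continuity in the data.

\emph{The descent.} The initial point lies in $\mathcal D$, since $f(-\frac12)=\frac7{24}$. Apply Lemma~\ref{descent} with $I_0=0$ down to $y=2\eps^{-3/2}\gg m$, and then with $I_0=-2m$. For $y\le\eps^{-3/2}$ this gives
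\begin{equation}\label{Adesc}
f_\eps(x)=y+2m+O(1+m\eps^{1/20}),\qquad P=O(1+m\eps^{1/20}).
\end{equation}
In particular the solution stays in $\mathcal D$ down to $y=Y$. In Case II, \eqref{Adesc} remains valid while $y\ge m/2$ and $s\le-h$. The time from a level $y$ to the level $Y$ is $O(\sqrt y)$.

After time $h$ from the start, \eqref{relax} gives $f(u)=W+O(\eps)$. Also $W'=\eps(u-bW+O(\eps))$ and $W^\circ=\frac43+O(\eps)$. By Gronwall's inequality, $u(-k+s)=U(\eps s)+O(\eps)$ for $h\le s\le L/\eps$, for any fixed $L<L_0$. Letting $L\to L_0$ and using the bound $O(\sqrt y)$ for the remaining time gives $\eps k\to L_0$.

In Case I, compare the descents for two sets of data. Their initial levels differ by $O(\eps^{-3/4})$. This stretch, and a further stretch of length $\eps^{-3/4}$, are crossed in time $o(1)$. Below them $|f_\eps(x)-y|\le C$. So at a common level the two values of $x$ differ by $O(y^{-1/2})$, and the two values of $1/Q$ by $O(y^{-3/2})$. At each fixed level the difference tends to zero, since $(x,y+2m_0)$ converges to $\Gamma$ by Lemma~\ref{portrait}(i). By dominated convergence, the times $\int dy/|Q|$ down to $Y$ differ by $o(1)$. Take $L_\eps$ to be this time for one choice of data.

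\emph{The rebound in Case I.} On bounded time intervals $I$ converges in $L^1$ to the step from $-2m_0$ to $m_0$. The solution therefore converges to the planar solution defining $F(\sigma)$, up to the time $s_b$ at which $x$ reaches a large constant $X$. At that time $|y|\le C\ln X$. Afterwards, while $P\ge x^2/12$, we have $|dy/dx|\le C/x$ and so $|y|\le C\ln x$. Since $f_\eps(x)\ge x^2/6$ for $u\le\frac52$, the bound on $P$ persists until $s_u$. Thus $s_u-s_b=O(1/X)$, and letting $X\to\infty$ shows that $s_u=F(\sigma)+o(1)$.

\emph{The rebound in Case II.} Put $s_b=h$. By \eqref{Adesc}, both $x$ and $Q$ equal $-\sqrt{3m}\,(1+o(1))$ on $[-\sigma/\lambda,-h]$. This remains true on $[-h,h]$, since there $|P|\le Cm$ and $h\sqrt m\to0$. Hence $y(h)=m-\sqrt3\sigma\lambda^2(1+o(1))$.

While $P\ge c(\lambda^2+x^2)$, the time elapsed after $h$ is $O(1/\lambda)$. So $I=m+O(mh+m\eps)=m+o(\lambda^2)$. Also $y$ changes by at most $\int|Q|P^{-1}dx=O(\ln m+\ln(2+|x|))$. It follows by continuation that on $[h,s_u]$
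\[
P=x^2(1-u/3)+\sqrt3\sigma\lambda^2+o(\lambda^2+x^2).
\]
Since $x/\lambda$ runs over an interval that exhausts $\R$, dominated convergence gives
\begin{equation}\label{AII}
\lambda s_u=F(\sigma)+o(1),\qquad\lambda^3\int_h^{s_u}\frac{ds}P=\frac{\pi}{2(\sqrt3\sigma)^{3/2}}+o(1).
\end{equation}

In both cases $h\le s_b<s_u<S_0$, and
\begin{equation}\label{Aup}
P\asymp\lambda^2+x^2,\qquad|Q|\le C(1+|x|)\qquad\text{on }[s_b,s_u].
\end{equation}

\emph{The plateau $[s_u,s_f]$.} Put $Z=W+m\eps^2U(\eps s)$ and $E=Z-f(u)$. Then $Z(s_u)=o(\eps)$, and for $s_u\le s\le1/\eps$,
\begin{gather*}
\eps u'=-E+e_1,\qquad E'=Z'-\frac{u(u-2)}\eps(E-e_1),\qquad|e_1|\le M\eps^{7/4},\\
Z'=\eps\big(u+\eps\kappa-bZ+O(m\eps^2)\big).
\end{gather*}
In particular $Z'\asymp\eps$ while $u\ge\frac32$ and $Z\le1.4$. We use the identity $\frac43-f(u)=\frac13(u-2)^2(u+1)$.

Initially $E<0$. While $E\le-\eps^{3/2}$, $u$ increases and $|E|$ decays at rate $c/\eps$. So after a layer of duration $O(\eps|\ln\eps|)$ we have $E\ge-\eps^{3/2}$, and this persists until $s_f$. Throughout, $u\le3+o(1)$.

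Once $Z\ge\frac43+\eps^{4/3}$, we have $-\eps u'\ge\frac12\eps^{4/3}+(u-2)^2$, and $u$ reaches $2$ within time $O(\eps^{1/3})$. Hence $Z\le\frac43+C\eps^{4/3}$ on the plateau. This gives $E\le C\eps^{4/3}$ where $u\le2+\eps^{2/3}$. Where $u\ge2+\eps^{2/3}$, the equation for $E$ preserves such a bound. Thus $|E|\le C\eps^{4/3}$ after the layer.

It follows that the last passage from $u=2+\eps^{2/3}$ to $u=2$ lasts at least $c\eps^{1/3}$. During it, $E'\ge c\eps$ whenever $E\le c_0\eps^{4/3}$, for a small constant $c_0$. Therefore $Z(s_f)-\frac43=E(s_f)\asymp\eps^{4/3}$. Combining these facts gives, on the plateau,
\begin{equation}\label{Aplat}
c\eps(s_f-s)-C\eps^{4/3}\le(u-2)^2\le C\eps(s_f-s)+C\eps^{4/3}.
\end{equation}

Let $u_+(Z)\ge2$ solve $f(u_+)=Z$. After the layer, and for $Z<\frac43$, we have $|u-u_+(Z)|\le C\eps^{4/3}(\frac43-Z)^{-1/2}$. Integrating $dZ/Z'$ gives
\[
s_f-s_u=D_\eps+O(\eps^{1/3}+m\eps),\qquad D_\eps:=\frac1\eps\int_0^{4/3}\frac{dZ}{u_+(Z)+\eps\kappa-bZ}.
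\]
Since $\eps D_\eps\to D_0<1$, the plateau ends well before $s=1/\eps$.

\emph{The downstroke $[s_f,r]$.} Here $Z$ increases until $u=\frac32$, and changes by $O(\eps^2)$ afterwards. Hence
\begin{equation}\label{Adown}
-\eps^2P=-\eps u'\ge c\big(\eps^{4/3}+(u-2)^2\big).
\end{equation}
So $r-s_f=O(\eps^{1/3})$ and $Z(r)=\frac43+O(\eps^{4/3})$. The time remaining from a value $u<2$ is at most $C\eps/(2-u)$. This gives (iii), and shows that $u\ge2-C\eps^{1/4}$ on $[s_u,r-h]$. Together with \eqref{Aplat}, it completes (i) and (ii). \qed

\section{Proof of Lemma \ref{lincell}}\label{appB}

On a train put $\varphi(s)=u(s+r)$ for all $s\in[-k,r]$. Then
\[
P'=f_\eps'P-Q-m\varphi',\qquad Q'=P-\eps bQ .
\]
Let $\Phi(s,s')=\exp\int_{s'}^sf_\eps'(x)$. On the descent $[-k,s_a]$, Lemma~\ref{descent} gives $\Phi\le e^{-c(y(s')-y(s))}$, and we have $y\ge cm$. On the plateau $Q\asymp1/\eps$ and $f'_\eps=-u(u-2)/\eps\le0$. There \eqref{Aplat} yields
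\begin{equation}\label{Bker}
\begin{gathered}
\int_{s'}^{s_f}\Phi(s,s')\,ds\le C\eps^{1/3},\qquad\int_{s_u}^{s_f}\Phi(s,s_u)\,ds\le C\eps,\\
\Phi(s,s')\le e^{-c/\sqrt\eps}\quad\text{if }s-s'\ge\tfrac12 .
\end{gathered}
\end{equation}

\emph{Step 1: variation of $u$.} Let $V$ be the largest total variation of $u$ over a cell, so that $\int|\varphi'|\le2V$. On the descent $-Q>0$, and the equation for $P$ bounds its negative part:
\[
\eps\int P_-\le C+C\eps\int\frac{m|\varphi'|}{\sqrt y}\le C+C\eps\sqrt m\,V .
\]
On the plateau $-Q<0$, and \eqref{Bker} gives $\eps\int P_+\le C+C\eps^{4/3}mV$. The two strokes are monotone, and the variation on $[s_a,s_b]$ is $o(1)$. Since $u$ is bounded, $V\le C+o(1)V$. Hence $V\le C$.

The same estimate gives $\eps\int_{r-S}^rP_+=o(1)$, because the contribution of $P(s_u)$ is exponentially small there. With Lemma~\ref{cell}(ii), it follows that $\int_{-S}^{-h}|\varphi'|=o(1)$.

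\emph{Step 2: the beginning of a cell.} During the first $r$ time units, $f_\eps'\le-c/\eps$. Measure time from the start of the cell, and let $\zeta'=f_\eps'\zeta+H_1+H_2$ with $\zeta(0)=0$. Then
\begin{equation}\label{Bstart}
\eps\int_0^r\omega|\zeta|\le C\eps(\eps\lambda^4+\eps^{1/6})\sup|H_1|+C\eps^2\lambda^4\int|H_2| .
\end{equation}
Note that $\eps\lambda^4\to0$ and $\eps^{11/6}\lambda^4m\le C\eps^{1/6}$.

First apply \eqref{Bstart} to $P$ in the next cell, with $H_1=-Q$ and $H_2$ the derivative of the input. The contribution of the initial value is exponentially small after time $h$. We obtain $\int_h^r\omega|\varphi'|=o(1)$. With Step 1, this gives
\begin{equation}\label{Bphi}
\int_{|s|\ge h}\omega|\varphi'|=o(1).
\end{equation}

Next consider $(\tilde\xi,\tilde\eta)=(\xi,\eta)-\alpha(P,Q)$. It starts at $(0,\chi_{\rm in})$ and has forcing $H_2=-m(R-\alpha\varphi')$, with $\int|H_2|\le Cm\eps^{-1/6}n$. On every initial subinterval, $\int|\tilde\xi|\le C\eps\int(|\tilde\eta|+|H_2|)$. Gronwall's inequality over a time at most $1/\eps$ gives $|\tilde\eta|\le Cn/\eps$. Then \eqref{Bstart} with $H_1=-\tilde\eta$ shows that $\|R^+\|=o(1)n$.

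\emph{Step 3: moving frames.} On the descent and the plateau we use the slow frame
\[
\theta=\eta/Q,\quad\zeta=\xi-\theta P,\qquad\theta'=\zeta/Q,\quad(Q\zeta)'=(f_\eps'-\eps b)Q\zeta+QG .
\]
On $[s_b,s_u]$ and $[s_f,r]$ we use the fast frame
\[
\theta=\xi/P,\quad\chi=\eta-\theta Q,\qquad\theta'=(G-\chi)/P,\quad\chi'=-\eps b\chi-Q\theta' .
\]
In both, $G=-m(R-\theta\varphi')$. Passing from fast to slow adds $\chi/Q$ to $\theta$ and gives $\zeta=-\chi P/Q$. Passing from slow to fast adds $\zeta/P$ to $\theta$ and gives $\chi=-\zeta Q/P$.

Neither frame is used on $(-h,h)$. Let $n_0$ stand for any quantity of the form $\eps|\chi_{\rm in}|+\|R\|+o(1)(|\alpha|+\sup|\theta|)$. By \eqref{Bphi}, $\int\omega|G|\le mn_0$. The estimates below give $\sup|\theta|\le C(|\alpha|+n_0)$, so the term $o(1)\sup|\theta|$ can be absorbed. Thus $n_0=\eps|\chi_{\rm in}|+\|R\|+o(1)n$, and we abbreviate $C(|\alpha|+n_0)$ by $Cn$.

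\emph{Step 4: the descent.} Initially $\theta=\alpha+O(\eps|\chi_{\rm in}|)$ and $|\zeta|\le C|\chi_{\rm in}|/\eps$. The kernel for $\zeta$ is at most $\Phi\,|Q(s')/Q(s)|\le Ce^{-c(y(s')-y(s))}$, with a smaller $c$. Changing the variable to $y$, we get
\[
\int|\theta'|\le C\eps|\chi_{\rm in}|+C\int\frac{|G|}y,\qquad
\eps\int|\zeta|\le C\eps|\chi_{\rm in}|+C\eps\int\frac{|G|}{\sqrt y}.
\]
For $s\le-S$ we have $y\ge\eps^{-3/2}$. So $m/y\le C\omega$ and $\eps m/\sqrt y\le C\omega$ on the whole descent. Consequently
\begin{equation}\label{Bdesc}
\sup_{[-k,s_a]}|\eta/Q-\alpha|+\eps\int_{-k}^{s_a}|\zeta|\le Cn_0,\qquad|\zeta(s_a)|\le Cmn_0 .
\end{equation}

\emph{Step 5: the rebound.} We claim that, in the fast frame,
\begin{equation}\label{Bup}
\theta(s_u)=p\alpha+O(n_0),\qquad|\chi(s_u)|\le C\lambda^3n .
\end{equation}
On $[s_b,s_u]$ we have $\int|G|\le\lambda^2n_0$. By \eqref{Aup},
\[
\frac1P\le\frac C{\lambda^2},\quad\frac{|Q|}P\le\frac C\lambda,\quad\int\frac{ds}P\le\frac C{\lambda^3},\quad\int\frac{|Q|}P\,ds\le\frac C{\lambda^2}.
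\]
Hence on this interval
\begin{equation}\label{Bfast}
\chi=\chi(s_b)+O\big(\lambda^{-2}|\chi(s_b)|+\lambda n_0\big),\qquad
\theta=\theta(s_b)-\int_{s_b}^s\frac\chi P+O(n_0).
\end{equation}

In Case II, \eqref{Adesc} and \eqref{Bdesc} give
\[
\xi=O(mn_0),\qquad\eta=-\sqrt{3m}\,\alpha+O(\sqrt m\,n_0)
\]
at $s=-h$. These relations persist up to $s=h$ by \eqref{lin}, since there $|f_\eps'|\le C\sqrt m$, $h\sqrt m\to0$ and $\omega=1$. As $P(h)\asymp m$, we get $\theta(h)=O(n_0)$ and $\chi(h)=-\sqrt3\lambda^3\alpha+O(\lambda^3n_0)$. Now \eqref{Bfast} and \eqref{AII} give \eqref{Bup}, because
\[
\frac{\sqrt3\,\pi}{2(\sqrt3\sigma)^{3/2}}=-F'(\sigma).
\]

In Case I, \eqref{lin} has bounded coefficients on the bounded interval $[s_a,s_b]$, where $\omega=1$. With \eqref{Bdesc} and \eqref{Bfast}, this bounds $\chi$. It also shows that $\chi_{\rm in}$ and $R$ contribute $O(n_0)$ to $\theta(s_u)$. By linearity it remains to treat $\alpha=1$, $\chi_{\rm in}=0$, $R=0$. Then $(\xi,\eta)(s_a)$ tends to the velocity of $\Gamma$. So $(\xi,\eta)$ tends to the $\sigma$-derivative of the planar solution defining $F(\sigma)$.

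Let $F_{X_1}(\sigma)$ be the time at which that solution reaches a level $X_1\ge X$. Differentiating $x(F_{X_1}(\sigma);\sigma)=X_1$ shows that $\xi/P=-F_{X_1}'(\sigma)+o(1)$ at this level. The subsequent change of $\theta$ is $O(X_1^{-3})+o(1)$ by \eqref{Bfast}. Letting $X_1\to\infty$ and using Lemma~\ref{portrait}(iii) proves \eqref{Bup}.

In both cases we also have $\eps\int_{s_a}^{s_b}|\xi|\le Cn$.

\emph{Step 6: the plateau and the downstroke.} The change of frame at $s_u$ alters $\theta$ by $O(\eps\lambda^3n)=o(1)n$ and gives $|\zeta(s_u)|\le C\lambda^3n/\eps$. Moreover $\int|G|\le Cm\eps^{-1/6}n$ and $\int_{r-1}^r|G|\le C\lambda^2n$. By \eqref{Bker},
\[
\eps\int_{s_u}^{s_f}|\zeta|\le C(\eps\lambda^3+m\eps^{7/6})n=o(1)n,\qquad|\zeta(s_f)|\le C\lambda^2n .
\]
So $\theta$ varies by $o(1)n$ on the plateau. On $[s_f,r]$ we have $|Q|\le C/\eps$, and \eqref{Adown} gives $1/|P|\le C\eps^{2/3}$ and $\int ds/|P|\le C\eps$. By Gronwall's inequality in the fast frame, both $\eps|\chi|$ and the variation of $\theta$, including its change at $s_f$, are $O(\eps^{2/3}\lambda^2n)=o(1)n$. This proves the statements about $\alpha_{\rm out}$ and $\chi_{\rm out}$.

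\emph{Step 7: the remainder $R^-$.} On $[r-S,r]$ we have $\xi-\alpha_{\rm out}P=(\theta-\alpha_{\rm out})P+\zeta$, with $\zeta=0$ on the downstroke. Steps 1 and 6 give $\int_{-S}^0|R^-|=o(1)n$. Steps 1 and 4--6 give $\eps\int|\xi|\le Cn$ over the whole cell. Since $\omega=\eps^{1/6}$ on $[-k,-S)$, we conclude that $\|R^-\|=o(1)n$. \qed

\end{document}
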